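# Proper delay times in chaotic scattering with nonequivalent channels: Optimal bounds for strongly overlapping resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the distribution of proper delay times can be deformed by the choice of the transmission coefficients $T_c$. The setting is the random matrix model of chaotic scattering in any of the three Dyson classes, with the number of levels sent to infinity first and $\sum_cT_c$ afterwards. In units of the Weisskopf lifetime, the longest delay then lies between $4$ and $3+\sqrt8$, and the limiting density is positive between $2-\sqrt3$ and $4$, whatever the coupling. The density can split into separate bands only if some $T_c$ lie below $\sqrt8-2$. All these constants are optimal. At any given time other than $4$, every attainable value of the density is attained by equivalent channels or by a mixture of ideal and vanishingly weak ones.

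PACS numbers: 05.45.Mt, 03.65.Nk, 24.60.-k, 73.23.-b

&nbsp;

The time a wave spends in an open system depends on how it is sent in. The stationary values of this time are the proper delay times of Wigner and Smith [1], and the largest of them limits what wavefront shaping can achieve in storing energy [2]. In a chaotic system their statistics depend only on the symmetry, the level spacing and the contacts; see [3] for a review. It is natural to ask how much can be gained or lost by designing the contacts.

For $N$ levels coupled to $M$ channels, the proper delay times $q_c$ at the band center are the eigenvalues of [4]

$$Q=V^\dagger(\mathcal H^\dagger)^{-1}\mathcal H^{-1}V,\qquad \mathcal H=H-\tfrac i2VV^\dagger. \tag{1}$$

Here $H$ belongs to the Gaussian orthogonal, unitary or symplectic ensemble ($\beta=1,2,4$), and the fixed matrix $V$ is real, complex or quaternion accordingly. Kramers doublets are counted once. We set $\hbar=1$ and take the level spacing to be $2\pi$, so that the Heisenberg time is one. The couplings are given by $V^\dagger V=4N\gamma$, where $\gamma=\mathrm{diag}(\gamma_c)$ and $0<\gamma_c\le1$. The transmission coefficients $T_c=4\gamma_c/(1+\gamma_c)^2$ can then take any values in $(0,1]$. Their sum $\Gamma=\sum_cT_c$ is the Weisskopf width, and we put $s_c=\Gamma q_c$.

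For ideal contacts, Brouwer, Frahm and Beenakker [5] showed that the $s_c$ fill $[3-\sqrt8,3+\sqrt8]$ at large $M$. Sommers, Savin and Sokolov [6] found the mean density for $\beta=2$ at any finite $M$ and any $T_c$, and observed that two unequal channels can produce two time scales. For many *equivalent* channels of fixed transmission, they obtained a cubic equation for the density by a saddle-point calculation. Other work gave integral representations for the law of $Q$ [7] and moments for a uniform barrier [8]. To our knowledge, the range of distributions available with many unequal channels has not been determined.

In this Letter we find that range and derive optimal bounds from it. We describe the contacts by their *profile*, the probability measure $\Gamma^{-1}\sum_cT_c\delta_{T_c}$. Every probability measure $\nu$ on $[0,1]$ is a weak limit of profiles with $\Gamma\to\infty$, and we call it a profile too. An atom at $T=0$ represents very many very weak channels that carry a finite share of $\Gamma$. Define

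$$\phi_\nu(K)=\frac{K^2-1}{4K^2}\int_0^1\frac{\nu(dT)}{1+T\omega},\qquad \omega=\frac{(K-1)^2}{4K}, \tag{2}$$

and write $\phi_T$ when $\nu=\delta_T$. Off the half-line $K\le0$, this function is analytic in $K$ and jointly continuous in $(\nu,K)$.

**Theorem 1.** *For $s>0$, the equation*

$$\phi_\nu(K)=1/s \tag{3}$$

*has at most one root in the upper half-plane $\mathbb C^+$. Put $\rho_\nu(s)=\mathrm{Im}\,K/(\pi s^2)$ if there is one, and $\rho_\nu(s)=0$ otherwise. Take any sequence of contacts with $\Gamma\to\infty$ whose profiles tend to $\nu$, and let $N\to\infty$ first. Then, in probability,*

$$\frac1\Gamma\sum_cf(s_c)\to\int f\rho_\nu\,ds,\qquad \max_cs_c\to s_+(\nu)=\frac1{\sup_{K>1}\phi_\nu(K)} \tag{4}$$

*for every continuous $f$ with compact support in $(0,\infty)$. The point $s_+(\nu)$ is the upper end of the support of $\rho_\nu$.*

No relation between $M$ and $\Gamma$ is assumed. For $\nu=\delta_T$ with $T>0$, Eq. (3) is the cubic of [6], whose scaled time is $s/T$. A formal saddle point of the generating function in [6] also suggests (3) in general, but does not control the largest eigenvalue. Our main result is the following.

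**Theorem 2.** *Let $\nu_p=p\delta_1+(1-p)\delta_0$ for $0\le p\le1$.*

*(a) Every profile satisfies $4\le s_+(\nu)\le3+\sqrt8$, with equality only for $\delta_0$ and $\delta_1$, respectively. Under the constraint $\Gamma/M\to T$, the possible values of $s_+$ fill exactly $[s_+(\delta_T),3+\sqrt8]$.*

*(b) For each $s\ne4$, every value taken by $\rho_\nu(s)$ is taken on one of the two families $\delta_T$, $\nu_p$.*

*(c) Every $\rho_\nu$ is positive on $(2-\sqrt3,4)$. Every $s>0$ outside $[2-\sqrt3,4]$ has a neighborhood on which some $\rho_{\nu_p}$ vanishes.*

*(d) If $\nu$ is supported in $[\sqrt8-2,1]$, the support of $\rho_\nu$ is one interval. For each $0<T<\sqrt8-2$, it is disconnected for some $\nu$ supported on $\{T,1\}$.*

We prove Theorem 1 in three steps. We treat couplings bounded away from zero, extend the limiting law to all profiles, and then show that weak channels can be merged without moving any delay time appreciably.

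For the first step, suppose that all $\gamma_c\ge\epsilon>0$. We call the resulting profiles *regular*. We use the reduction to ideal coupling of [7]. The reaction matrix $R(E)=\frac12V^\dagger(E-H)^{-1}V$ equals $\gamma^{1/2}R_0\gamma^{1/2}$, where $R_0$ refers to ideal contacts, and

$$Q=-2(1-iR)^{-1}R'(1+iR)^{-1}.$$

At $E=0$ write $R_0=\tan\Theta$ with $\|\Theta\|<\pi/2$. The ideal scattering matrix is $S_0=e^{-2i\Theta}$, and its symmetrized delay matrix is $W^{-1}=-2\cos\Theta\,R_0'\cos\Theta$. Substitution shows that $(MQ)^{-1}$ has the same eigenvalues as

$$Y=M^{-1}W^{1/2}F\Sigma F^\dagger W^{1/2},\qquad F=(\cos\Theta,\ \sin\Theta),\qquad \Sigma=\mathrm{diag}(\gamma^{-1},\gamma). \tag{5}$$

Three published results are needed here.

(i) As $N\to\infty$, the matrices $S_0$ and $W$ become independent. The first follows Dyson's circular ensemble, and $W>0$ has density proportional to $(\det W)^{\beta M/2}e^{-\beta\,\mathrm{tr}W/2}$ [5].

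(ii) For independent, normalized $M\times M$ Gaussian matrices of any one Dyson class, normalized traces and norms of polynomials converge to those of free semicircular elements [9]. By approximation, the same holds for polynomials in continuous functions of these matrices.

(iii) Let $X$ be a standard complex Gaussian $M\times2M$ matrix. Let $\Sigma$ be independent of $X$, with a limiting spectral law $\sigma$ compactly supported in $(0,\infty)$. Then $X\Sigma X^\dagger/M$ has an absolutely continuous limiting law $\mu_\sigma$. For $z\in\mathbb C^+$, its transform $\int\mu_\sigma(dy)/(y-z)$ is the unique root $K\in\mathbb C^+$ of

$$z=\Phi(K)=-\frac1K+2\int\frac{\lambda\,\sigma(d\lambda)}{1+\lambda K}. \tag{6}$$

A real $y$ is outside the support exactly when $y=\Phi(K)$ for a real $K\neq0$ with $-1/K\notin\mathrm{supp}\,\sigma$ and $\Phi'(K)>0$. This $K$ is then the value of the transform at $y$ [10].

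Since $K^2\Phi'(K)$ decreases from $1$ to $-1$ on $K>0$, the last statement shows that the lower edge of $\mu_\sigma$ is $\max_{K>0}\Phi(K)$.

The matrix $W^{1/2}F$ is not Gaussian, but we claim that $Y$ still has the law $\mu_\sigma$ in the limit. Consider first $\Sigma=\mathrm{diag}(\Sigma_1,\Sigma_2)$, where the $\Sigma_j$ are positive continuous functions of one independent Gaussian matrix $Z$. The ordered eigenvalues of $\Theta$ and $W/M$ converge uniformly to the quantiles of the uniform law on $[-\pi/2,\pi/2]$ and of the Marchenko–Pastur law on $[3-\sqrt8,3+\sqrt8]$. Both ensembles are invariant. Up to $o(1)$ in norm, they can therefore be realized as continuous functions of two more independent Gaussian matrices. By (ii), $S_0$, $W/M$ and $Z$ become free, and $S_0$ becomes a Haar unitary.

Write $F^\dagger F=(1+J)/2$. In the block basis $(1,\pm i)/\sqrt2$, for any polynomial $f$,

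$$J=\begin{pmatrix}0&S_0\\S_0^\dagger&0\end{pmatrix},\qquad f(\Sigma)=\begin{pmatrix}d_+&d_-\\d_-&d_+\end{pmatrix},\qquad d_\pm=\frac{f(\Sigma_1)\pm f(\Sigma_2)}2 .$$

Thus $J^2=1$, and $f(\Sigma)$ is traceless exactly when $d_+$ is. In the limiting algebra, expand a diagonal block of $f_0(\Sigma)Jf_1(\Sigma)\cdots Jf_n(\Sigma)$, where $n\ge1$ and the inner factors $f_j(\Sigma)$ are traceless. In each resulting word, two consecutive opposite powers of $S_0$ are separated by a traceless $d_+$. Split each remaining $d_\pm$ into a scalar and a traceless part. The word becomes a combination of alternating products of nonzero powers of $S_0$ and traceless functions of $Z$. These have zero trace by freeness.

Hence $F^\dagger F$ is a projection of normalized trace $1/2$, free from $\Sigma$. The limiting law of $Y$ is therefore unchanged if $F$ is replaced by $M$ rows of an independent Haar matrix from $U(2M)$, and $W$ by its $\beta=2$ version. After this replacement $W^{1/2}F$ is exactly Gaussian, so the law is $\mu_\sigma$. Norm convergence in (ii) shows that the smallest eigenvalue of $Y$ tends to the lower edge.

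For the actual $\Sigma$ in (5), invariance lets us give $\gamma$ the eigenvectors of $Z$, in the same order. The limiting quantile function of the $\gamma_c$ is monotone. So for each $\eta>0$ there are continuous $f_-\le f_+$ with values in $[\epsilon,1]$ such that $\int_{-2}^2(f_+-f_-)<\eta$ and $f_-(Z)\le\gamma\le f_+(Z)$ with probability tending to one. Then

$$\mathrm{diag}(1/f_+,f_-)(Z)\le\Sigma\le\mathrm{diag}(1/f_-,f_+)(Z).$$

Since $Y$ is monotone in $\Sigma$, letting $\eta\to0$ gives convergence of its spectral law to $\mu_\sigma$. It also shows that the smallest eigenvalue is asymptotically at least $\Phi(K)$ for each $K>0$. That eigenvalue therefore again tends to the lower edge.

Now use the identity

$$-\frac1K+\frac1{K+\gamma_c}+\frac1{K+\gamma_c^{-1}}=T_c\,\phi_{T_c}(K). \tag{7}$$

It gives $\Phi=\overline T\phi_\nu$ with $\overline T=\lim\Gamma/M$. The eigenvalues of $Y$ are $\Gamma/(Ms_c)$. Consequently $\max_cs_c\to s_+(\nu)$, and $\Gamma^{-1}\sum_cs_c\delta_{s_c}$ tends to an absolutely continuous measure $m_\nu$. For $z\in\mathbb C^+$, the function

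$$K_\nu(z)=\int\frac{m_\nu(ds)}{1-zs} \tag{8}$$

is the unique root of $\phi_\nu(K)=z$ in $\mathbb C^+$. The total mass $K_\nu(0)$ is a positive zero of $\phi_\nu$, so it equals one.

The second step extends $m_\nu$ to all profiles and identifies its density. For $K>1$ we have $\omega>0$, and so

$$\frac{K-1}{K(K+1)}=\phi_1(K)\le\phi_\nu(K)\le\phi_0(K)=\frac{1-K^{-2}}4 . \tag{9}$$

The left side has maximum $3-\sqrt8$, at $K=1+\sqrt2$. Thus $4\le s_+\le3+\sqrt8$. For $K>L>1$ we also have $\phi_\nu(K)\le\phi_\nu(L)/(1-L^{-2})$. The supremum in (4) is therefore approximated on $[1,L]$ uniformly in $\nu$, and $s_+(\nu)$ is continuous.

Let regular profiles $\nu^{(n)}$ tend to $\nu$. Their measures live on $[0,6]$, and the transform (8) of any limit point satisfies $K(0)=1$ and $\phi_\nu(K(z))=z$ near zero. Since $\phi_\nu'(1)=1/2$, the limit is unique. We call it $m_\nu$. The same argument shows that $m_\nu$ is continuous in $\nu$. Its mean is $K_\nu'(0)=2$, so $K_\nu$ maps $\mathbb C^+$ into itself, and $\phi_\nu(K_\nu(z))=z$ there.

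The upper end $s^*$ of its support is at most $s_+(\nu)$, by continuity. For $0<x<1/s^*$ we have $K_\nu(x)>1$ and $\phi_\nu(K_\nu(x))=x$, which gives the reverse inequality.

If $K$ and $z=\phi_\nu(K)$ both lie in $\mathbb C^+$, then $K=K_{\nu^{(n)}}(\phi_{\nu^{(n)}}(K))$ for large $n$, and hence $K=K_\nu(z)$. By the open mapping theorem, any root of (3) in $\mathbb C^+$ must then equal $K_\nu(1/s+i0)$. This proves the uniqueness claimed in Theorem 1. Conversely, a finite nonreal boundary value solves (3). By Stieltjes inversion, the absolutely continuous part of $m_\nu$ is $s\rho_\nu(s)\,ds$.

To exclude a singular part, let $\Omega_s\subset\mathbb C^+$ be the set of roots of (3) for all profiles. We claim that

$$\Omega_s\ \text{is bounded, locally uniformly in } s\in(0,\infty)\setminus\{4\}. \tag{10}$$

Rewrite (3) as

$$\xi=\int\frac{\nu(dT)}{1+T\omega},\qquad\text{where}\quad \xi=\frac{4K^2}{s(K^2-1)}. \tag{11}$$

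For $K\in\Omega_s$ with $|K|>1$ we have $\mathrm{Im}\,\omega>0$, and

$$\mathrm{Im}\,\frac{(1-\xi)(1+\omega)}{\omega}\ge0,\qquad \mathrm{Im}\,\frac{1-\xi}{\xi\omega}\le0. \tag{12}$$

Indeed, the first imaginary part equals $\mathrm{Im}\,\omega\int T(1-T)|1+T\omega|^{-2}d\nu$. The second inequality is the Cauchy–Schwarz inequality for $\xi\omega=\int(T+1/\omega)^{-1}d\nu$.

The two functions in (12) are power series in $1/K$ with real coefficients. They begin with $\frac{s-4}{s}(1+4/K)$ and $(s-4)/K$, and the remainders have imaginary parts $O(|K|^{-1})\,|\mathrm{Im}\,K^{-1}|$. For $s\ne4$ and large $|K|$, the two imaginary parts are thus nonzero and of the same sign. This contradicts (12) and proves (10).

The densities of the regular approximants are therefore locally uniformly bounded on $(0,\infty)\setminus\{4\}$, so $m_\nu$ has no singular part there. An atom at $4$ would give $K_\nu(\frac14+i\eta)\sim iC/\eta$ with $C>0$. Along this curve $\phi_\nu\to\nu(\{0\})/4$ by dominated convergence, which forces $\nu=\delta_0$. But then $K_\nu=(1-4z)^{-1/2}$, and there is no atom. Hence $m_\nu=s\rho_\nu\,ds$ on $(0,\infty)$.

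The third step removes the lower bound on the couplings. Fix $0<\epsilon<1$. Replace the channels with $\gamma_c<\epsilon$ by $\lfloor\epsilon^{-1}\sum_{\gamma_c<\epsilon}\gamma_c\rfloor$ new channels of strength $\epsilon$, with coupling vectors orthogonal to the old ones. Keep $H$ unchanged. Order the old and new delay times $q_j,q_j'$ decreasingly and pad the lists with zeros. We show that for each $\delta>0$,

$$\sup_j\Gamma|q_j-q_j'|\le C_\delta\,\epsilon^{1/4} \tag{13}$$

with probability at least $1-\delta$, once $\Gamma$ and then $N$ are large enough. The constant depends only on $\delta$.

Put $h=H/\Gamma$. Let $P_a$ be the spectral projection onto $|h|\le a$, and let $D_a=(1-P_a)h^{-1}$. By Theorem 7 of [11], the number of levels of $H$ in any interval $I$ deviates from its semicircle value by at most $C\log(2+|I|)$ in mean square, uniformly in $N$. The semicircle density is even and at most $1/2\pi$. For fixed $a>0$, integration by parts then gives, with probability tending to one,

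$$\mathrm{tr}P_a\le a\Gamma,\qquad \mathrm{tr}D_a^2\le\Gamma/a,\qquad|\mathrm{tr}D_a|\le\sqrt\Gamma. \tag{14}$$

We condition on such levels.

Let $w$ collect all the coupling vectors, old and new, divided by $\sqrt{2\Gamma}$. In the eigenbasis of $H$ we may write $w=X(X^\dagger X/N)^{-1/2}A^{1/2}$. Here $X$ is a standard Gaussian matrix independent of the levels, and $A=\mathrm{diag}(2\gamma_c/\Gamma)$ satisfies $\|A\|\le2/\Gamma$ and $\mathrm{tr}A\le4$. The middle factor tends to the identity as $N\to\infty$, so it changes the norms below by $o(1)$.

Chevet's inequality [12] states that

$$\mathbb E\|BXB'\|\le C\big(\|B\|_{\rm HS}\|B'\|+\|B\|\,\|B'\|_{\rm HS}\big).$$

It implies, for real diagonal $D$ and nonnegative diagonal $A$,

$$\mathbb E\big\|A^{1/2}X^\dagger DXA^{1/2}-(\mathrm{tr}D)A\big\|\le C\Big(\sqrt{\|A\|\,\mathrm{tr}A\ \mathrm{tr}D^2}+\|D\|\,\mathrm{tr}A\Big). \tag{15}$$

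To see this, use Jensen's inequality to replace the mean by an independent copy, built from $X'$. The difference $X^\dagger DX-X'^\dagger DX'$ equals $X_+^\dagger DX_-+X_-^\dagger DX_+$, where $X_\pm=(X\pm X')/\sqrt2$ are independent. Apply Chevet's inequality to $X_+$ and then to $X_-$.

Let $w_I$ be a set of columns with all $\gamma_c\le\eta$, and put $\alpha_I=\sum_{c\in I}2\gamma_c/\Gamma$. Combining (14) with Chevet's inequality and with (15), applied to $X$ and to $X^\dagger$, gives

$$\|D_aw\|+\|w^\dagger D_aw\|\le C_\delta\,(a^{-1/2}+a^{-1}), \tag{16}$$

$$\|P_aw_Iw_I^\dagger P_a-\alpha_IP_a\|\le C_\delta\,(\sqrt{a\eta}+a\eta). \tag{17}$$

We need only two values of $a$ and four sets $I$. By Markov's inequality, these bounds hold together with probability at least $1-\delta/2$, with $C_\delta$ independent of $a$ and $\eta$.

Let $v$ consist of all the columns of either system. Its $\alpha_I$ is at least $\frac12-\frac2\Gamma$, because $T_c\le4\gamma_c$. By (17) with $\eta=1$, there is a small $a_0=a_0(\delta)$ such that

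$$|v^\dagger P_{a_0}\psi|\ge\tfrac12|P_{a_0}\psi|\quad\text{for all }\psi. \tag{18}$$

Suppose that $(h\mp ivv^\dagger)\psi=r$, and put $b=v^\dagger\psi$. The imaginary part of $\psi^\dagger r$ gives $|b|^2\le|\psi||r|$. Moreover $(1-P_a)\psi=D_a(r\pm ivb)$, so by (16)

$$|(1-P_a)\psi|+|w^\dagger(1-P_a)\psi|\le C_\delta(a^{-1/2}+a^{-1})(|r|+|b|). \tag{19}$$

At $a=a_0$, Eqs. (18) and (19) give $|\psi|\le C_\delta(|r|+|b|)$. Together with $|b|^2\le|\psi||r|$, this yields $|\psi|+|b|\le C_\delta|r|$.

Now take $a=\epsilon^{-1/2}$. Then (19) gives $|w^\dagger(1-P_a)\psi|\le C_\delta\epsilon^{1/4}|r|$. Let $u$ and $u'$ be the removed and the inserted columns. Their values of $\alpha_I$ differ by at most $2\epsilon/\Gamma$, so (17) with $\eta=\epsilon$ gives

$$\|P_a(uu^\dagger-u'u'^\dagger)P_a\|\le C_\delta\epsilon^{1/4},\qquad\|P_au\|+\|P_au'\|\le C_\delta .$$

Let $G$ and $G'$ denote $(h-ivv^\dagger)^{-1}$ for the two systems. For unit vectors $r,r'$, put $\psi=Gr$ and $\psi'=G'^\dagger r'$. The resolvent identity reads

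$$r'^\dagger(G-G')r=i\,\psi'^\dagger(uu^\dagger-u'u'^\dagger)\psi .$$

Splitting both $\psi$ and $\psi'$ by $P_a$, we obtain $\|G-G'\|\le C_\delta\epsilon^{1/4}$. By (1), the $\Gamma q_j$ are the nonzero eigenvalues of $2Gvv^\dagger G^\dagger=i(G^\dagger-G)$. Weyl's inequality proves (13).

For all the exchanged channels, $T_c=4\gamma_c(1+O(\epsilon))$. The new system therefore has total transmission $\Gamma(1+O(\epsilon))$, and its profile is within $O(\epsilon)$ of the old one in the bounded Lipschitz distance. The first step applies to it along any subsequence on which these data converge. Let $\epsilon\to0$ and then $\delta\to0$. By (13) and the continuity of $s_+(\nu)$ and $m_\nu$, we find $\max_cs_c\to s_+(\nu)$ and $\Gamma^{-1}\#\{c:s_c>s\}\to\int_s^\infty\rho_\nu$ for every $s>0$. This completes the proof of Theorem 1.

We turn to Theorem 2. The bounds in (a) were obtained from (9). If $\nu\ne\delta_1$, the left inequality in (9) is strict, so $s_+<3+\sqrt8$. If $\nu\ne\delta_0$, then $\phi_\nu<1/4$ on $K>1$, and its limit at infinity is $\nu(\{0\})/4<1/4$. Hence $s_+>4$.

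For $K>1$ the function $T\phi_T(K)$ is concave in $T$. If $\Gamma/M\to T$, Jensen's inequality gives $\phi_\nu\le\phi_T$, and so $s_+(\nu)\ge s_+(\delta_T)$. Conversely, every $\delta_{T'}$ with $T'\ge T$ is compatible with $\Gamma/M\to T$, since one may add channels of negligible total transmission. Continuity of $s_+$ completes the proof of (a).

For (b) and (c), fix $s\ne4$. By (11), $K\in\Omega_s$ exactly when $\xi$ lies in the convex hull of the circular arc $\{(1+T\omega)^{-1}:0\le T\le1\}$. This lens is bounded by the arc, which corresponds to the profiles $\delta_T$, and by its chord, which corresponds to the $\nu_p$. For real $\omega$ it reduces to the chord. The same geometry underlies the Bergman–Milton bounds for composite media [13].

The set $\Omega_s$ is bounded by (10). It is closed in $\mathbb C^+$, because the set of profiles is compact. Given $K\in\Omega_s$, let $K^*$ be the rightmost point of $\Omega_s$ with the same imaginary part. If $\xi$ were interior to the lens at $K^*$, it would remain so at nearby points, contradicting the choice of $K^*$. So $K^*$ solves (3) for some $\delta_T$ or $\nu_p$. This proves (b) for positive values of the density. The value zero is settled together with (c).

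We next show that both families have positive density for $2-\sqrt3<s<4$. For $\delta_T$ with $T>0$, Eq. (3) becomes

$$TK^3+(4-2T-s)K^2+TK+s=0. \tag{20}$$

There is no root $K\ge0$, since $\phi_T<1/4<1/s$ on the positive axis. If all three roots were negative, the inequality of arithmetic and geometric means for their pairwise products would give $1\ge3(s/T)^{2/3}$. This would force $s\le3^{-3/2}<2-\sqrt3$. Hence there is a nonreal root.

For $\nu_p$, including $\nu_0=\delta_0$, the substitution $\zeta=(K+1)/(K-1)$ turns (3) into

$$\chi(\zeta)\equiv\zeta(\zeta+1)^2-s\zeta^2=-ps. \tag{21}$$

Since $s<4$, we have $\chi>0$ for $\zeta>0$. Since $s>2-\sqrt3$, the derivative $\chi'=3\zeta^2+2(2-s)\zeta+1$ is positive for $\zeta\le0$. There is thus exactly one real root, it is simple, and the other two roots are nonreal.

The map $\nu\mapsto\rho_\nu(s)$ is lower semicontinuous by Hurwitz's theorem and upper semicontinuous by (10). It is therefore continuous, and its range is an interval. On the two compact families it has a minimum $\rho_*>0$. By the part of (b) already proved, the range lies in $\{0\}\cup[\rho_*,\infty)$. Being an interval, it cannot contain zero.

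It remains to show that the interval $(2-\sqrt3,4)$ cannot be enlarged. For $p=0$,

$$\rho_{\delta_0}(s)=\frac1{\pi s^{3/2}\sqrt{4-s}},\qquad 0<s<4, \tag{22}$$

and the density vanishes for $s>4$. For $0<s<2-\sqrt3$, both critical points of $\chi$ lie in $(-1,0)$. Its local maximum lies strictly between $\chi(-1)=-s$ and $0$. Choose $p\in(0,1)$ so that $-ps$ is slightly below this maximum. Then (21) has three distinct real roots, and this persists for nearby $s$. At $s=2-\sqrt3$, the choice $p=(3+2\sqrt3)/9$ gives the triple root $\zeta=-1/\sqrt3$. Thus the family $\nu_p$ attains the value zero wherever any profile does, and (b) and (c) follow.

For (d), the profile is regular and we use the support criterion in (iii). By (7), the condition $\Phi'(K)>0$ reads

$$U(K)\equiv\Big\langle\frac{K^2}{(K+\gamma)^2}+\frac{K^2}{(K+\gamma^{-1})^2}\Big\rangle<1, \tag{23}$$

where the average is over the limiting distribution of the $\gamma_c$. Let $K=-k$ with $k\ge\sqrt2-1$. If $\gamma<k$, the first term exceeds one. If $k<\gamma\le1$, then $0<(\gamma-k)(\gamma^{-1}-k)\le(1-k)^2$, so the two terms sum to at least $2k^2/(1-k)^2\ge1$. Hence (23) requires $K>1-\sqrt2$.

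The condition $T\ge\sqrt8-2$ is equivalent to $\gamma\ge\sqrt2-1$. Under it, $U$ increases with $|K|$ on each of $(1-\sqrt2,0)$ and $(0,\infty)$. The solutions of (23) then form two intervals adjacent to zero, which $\Phi$ maps onto two half-lines. The support is a single interval.

Conversely, let $0<\gamma_0<k<\sqrt2-1$. Give a small fraction of the channels the strength $\gamma_0$ and leave the others ideal. Then $U(-k)<1$, so $\Phi(-k)$ is outside the support, and the transform equals $-k$ there. On the two outer half-lines the transform takes values in $(0,\infty)$ and $(-\gamma_0,0)$, because it is continuous, vanishes at infinity and avoids the pole $-\gamma_0$. The point $\Phi(-k)$ therefore lies in a gap between two bands. Theorem 2 is proved.

As an example, take energy-independent contacts with the bimodal transmission distribution of a diffusive wire [14]. Their profile is $\nu(dT)=dT/(2\sqrt{1-T})$, for which $M/\Gamma\to\infty$. The integral (2) gives $\phi_\nu(K)=(\ln K)/2K$. The longest delay is thus $2e\approx5.44$ Weisskopf lifetimes.

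In conclusion, for strongly overlapping resonances and $N\to\infty$ taken first, the total transmission fixes the longest proper delay time to within the optimal factor $(3+\sqrt8)/4\approx1.46$. At a given mean transmission, the edge found in [6] for equivalent channels is the smallest possible. At each time $s\ne4$, the best upper and lower bounds on the density are found by varying one parameter in each of the cubics (20) and (21). Unequal channels can create separate time scales, but every gap lies below $2-\sqrt3$ Weisskopf lifetimes. The statements on gaps concern the limiting density; they do not exclude $o(\Gamma)$ individual delay times inside a gap.

---

[1] E. P. Wigner, Phys. Rev. **98**, 145 (1955); F. T. Smith, Phys. Rev. **118**, 349 (1960).

[2] M. Durand, S. M. Popoff, R. Carminati, and A. Goetschy, Phys. Rev. Lett. **123**, 243901 (2019).

[3] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

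[4] V. V. Sokolov and V. Zelevinsky, Phys. Rev. C **56**, 311 (1997).

[5] P. W. Brouwer, K. M. Frahm, and C. W. J. Beenakker, Phys. Rev. Lett. **78**, 4737 (1997); Waves Random Media **9**, 91 (1999).

[6] H.-J. Sommers, D. V. Savin, and V. V. Sokolov, Phys. Rev. Lett. **87**, 094101 (2001).

[7] A. Grabsch, D. V. Savin, and C. Texier, J. Phys. A **51**, 404001 (2018). For equivalent channels the reduction to ideal coupling goes back to D. V. Savin, Y. V. Fyodorov, and H.-J. Sommers, Phys. Rev. E **63**, 035202(R) (2001).

[8] M. Novaes and J. Kuipers, *Effect of a tunnel barrier on time delay statistics*, J. Math. Phys. **64** (2023); I. F. Araujo, arXiv:2610.04170.

[9] U. Haagerup and S. Thorbjørnsen, Ann. of Math. **162**, 711 (2005); H. Schultz, Probab. Theory Relat. Fields **131**, 261 (2005).

[10] V. A. Marchenko and L. A. Pastur, Math. USSR Sb. **1**, 457 (1967); J. W. Silverstein and Z. D. Bai, J. Multivariate Anal. **54**, 175 (1995); J. W. Silverstein and S.-I. Choi, *ibid.* **54**, 295 (1995).

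[11] J. Najnudel and B. Virág, *Uniform point variance bounds in classical beta ensembles*, Random Matrices Theory Appl. **10** (2021); arXiv:1904.00858.

[12] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Sec. 8.7. The complex and quaternion cases follow by diagonalizing $B,B'$ and splitting $X$ into real components.

[13] D. J. Bergman, Phys. Rev. Lett. **44**, 1285 (1980); G. W. Milton, Appl. Phys. Lett. **37**, 300 (1980).

[14] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).
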